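# When does a finite degree U-statistic give an optimal test? Sample size dependent kernels, normal limits and a simple null hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of a simple hypothesis based on a U-statistic of finite degree whose kernel depends on the sample size. We impose operator norm and fourth moment conditions that make the statistic asymptotically normal, and allow all alternatives whose density relative to the null is below a fixed bound. Suppose that a nonvanishing share of the variance comes from terms of order three or more in the H-decomposition, or from negative eigenvalues of the second order kernel. Then another test of the same asymptotic level multiplies the noncentrality by a constant $\kappa>1$ against all of these alternatives at once. For a statistic of pure order three, any $\kappa<3^{1/4}$ can be achieved. Under an additional sup-norm condition the converse holds: the statistic admits no such improvement, and is the central sequence of a mixture of IID alternatives, exactly when it is asymptotically linear plus positive semidefinite quadratic. Under standard design and bandwidth conditions, the U-statistic underlying the nonparametric $R^2$ test is optimal in this sense if and only if the smoothing kernel has a nonnegative Fourier transform.

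**Keywords and phrases:** U-statistics, H-decomposition, asymptotic efficiency, local asymptotic normality, nonparametric $R^2$.

**JEL Classifications:** C12, C14. **AMS-MS Classification:** 62C15, 62G10, 62G20.

## 1 Introduction

Many nonparametric tests reject for large values of a U-statistic whose kernel changes with the sample size $n$. For example, $E(y|x)=0$ can be tested with the kernel $K((x_i-x_j)/h_n)y_iy_j$, where $h_n$ is a bandwidth (Zheng (1996)). Kernels of higher degree arise when nuisance functions are estimated, and in high dimensional testing (He et al. (2021)). The null behavior of such statistics is well understood. Yao and Martins-Filho (2015) bound the order of each term in the H-decomposition, which helps to identify the leading terms. Hall (1984), de Jong (1990), Robins et al. (2016) and Döbler and Peccati (2019) give conditions for their asymptotic normality.

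These results do not say whether the test makes good use of the data. When the linear term leads, the answer is classical. The statistic is the score of a one dimensional submodel, and no test does better in that direction (Koshevnik and Levit (1976)). A degenerate term of order $j$ is likewise a score of order $j$ (Robins et al. (2008)). As van der Vaart (2014) notes, however, that theory was developed to construct estimators rather than to study their efficiency. By analogy with the linear case, one might expect every asymptotically normal U-statistic to be optimal against some alternatives.

The closest results that we know concern special kernels in Gaussian models. Ermakov (1990, 2003) proves that positive quadratic statistics, including $L^2$ kernel tests, are asymptotically minimax. Ingster and Suslina (2003) treat alternatives defined by sums over coordinates. For $\ell_p$ separation with $p>2$, their optimal statistics are in general not polynomials, and their analysis rests on a product structure. Fan et al. (2015) and Kock and Preinerstorfer (2019) show that high dimensional tests can be improved at their blind spots by adding a rejection region of vanishing size. This does not address the alternatives that a test was designed to detect.

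In this paper we answer the question for kernels of any fixed degree, with no product structure. We take a simple null hypothesis and all alternatives with a bounded density ratio. We assume that the operator norms of the standardized kernels vanish (A1), and impose a fourth moment condition (A2).

Suppose that the terms of order three or more, or the negative part of the second order kernel, are not negligible. Theorem 1 then gives one test that is strictly more powerful against *every* such sequence of alternatives at which the original test has limiting power strictly between its level and one. Under a further sup-norm condition (A3), Theorem 2 and Corollary 1 show that no uniform improvement exists in the remaining case. Under A1 and A2, Theorem 3 shows that a U-statistic with a nonnegligible nonlinear part is also asymptotically inadmissible as an estimator of its own expectation.

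Section 2 states these results, section 3 applies them and section 4 concludes. The Appendix contains the proofs.

## 2 The efficiency of U-statistics

Let $\{Z_i\}_{i=1}^n$ be IID with law $Q$. Fix $k\ge2$, let $\phi_n$ be a symmetric kernel, and put

$$u_n=\binom nk^{-1}\sum_{i_1<\cdots<i_k}\phi_n(Z_{i_1},\dots,Z_{i_k}),\qquad \theta_n(Q)=E_Qu_n .$$

The null hypothesis is $Q=P$, where $P$ and the sample space may depend on $n$. We assume that $\phi_n$ has finite positive variance under $P$, and write $\|\cdot\|$ for the norm of $L^2(P^j)$. The H-decomposition under $P$ is $u_n=\theta_n(P)+\sum_{j=1}^k\binom kjH_n^{(j)}$, where $H_n^{(j)}$ is a U-statistic with a degenerate kernel $h_n^{(j)}$. Define

$$s_n^2=\sum_{j=1}^k\binom kj^2\frac{j!}{n^j}\|h_n^{(j)}\|^2,\qquad f_j=\binom kj\frac{h_n^{(j)}}{n^{j/2}s_n},\qquad S_n=\frac{u_n-\theta_n(P)}{s_n}.$$

Then $s_n^2\sim Var_P(u_n)$. The numbers $w_{jn}=j!\|f_j\|^2$ sum to one and give the asymptotic share of each term in the variance.

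A kernel $a$ with $j\ge2$ arguments defines an integral operator whenever its arguments are divided into two nonempty groups. Let $\|a\|_*$ be the largest norm of these operators. Let $\mathcal H$ be the space of mean zero functions in $L^2(P)$.

**A1.** $\|f_j\|_*\to0$ for $2\le j\le k$.

**A2.** There are finite dimensional spaces $\mathcal V_n\subset\mathcal H$ such that:

(i) $\|f_j-\bar f_j\|\to0$ for $1\le j\le k$, where the bar denotes projection on $\mathcal V_n^{\otimes j}$;

(ii) $E_Pv^4\le\lambda_n\|v\|^4$ for all $v\in\mathcal V_n$, where $1\le\lambda_n=o(n)$.

**A3.** The spaces in A2 satisfy $\|v\|_\infty^2\le C(n/\log n)\|v\|^2$ for all $v\in\mathcal V_n$.

A1 is equivalent to the usual contraction condition for asymptotic normality, which for $j=2$ is due to Hall (1984). A2 is a uniform Lyapunov condition. Together they give $S_n\xrightarrow{d}N(0,1)$ under $P$ (Lemma A.1). A3 is used only to construct least favorable alternatives.

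Write $f_2=f_2^+-f_2^-$ for the decomposition of the symmetric operator $f_2$ into its positive and negative parts. The quantity that decides efficiency is

$$\Delta_n=2\|f_2^-\|^2+\sum_{j=3}^kw_{jn}. \tag{1}$$

Fix $B>1$ and $\alpha\in(0,1)$. Let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function, and put

$$\mathcal Q_n=\{Q\ll P:\ dQ/dP\le B\},\qquad d_n(Q)=E_QS_n,\qquad \beta_n(Q)=Q^n(S_n>z).$$

We say that tests $\psi_n$ *improve on $u_n$ by the factor $\kappa$* if $E_P\psi_n\to\alpha$ and, uniformly in $Q\in\mathcal Q_n$,

$$E_Q\psi_n\ge\Phi\big(\kappa\,d_n(Q)-z\big)-o(1), \tag{2}$$

$$E_Q\psi_n\ge\Phi\big(\kappa\,[\Phi^{-1}(\beta_n(Q))+z]-z\big)-o(1). \tag{3}$$

Thus, wherever the original test has power $\Phi(t-z)$, the new one has power at least $\Phi(\kappa t-z)-o(1)$. For $\kappa>1$ this is a gain whenever $0<t<\infty$.

**Theorem 1.** *Assume A1, A2 and $\liminf\Delta_n\ge\Delta>0$.*

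*(a) There are tests that improve on $u_n$ by a factor $\kappa>1$ depending only on $k$ and $\Delta$. They reject when $\kappa(S_n+v_n)>z$ or when an event $E_n$ occurs. Here $P^n(E_n)\to0$, and $v_n$ is a U-statistic of degree at most $2k-2$ with $E_Pv_n=0$ and $E_Qv_n\ge0$ for all $Q\in\mathcal Q_n$.*

*(b) If $w_{jn}\to1$ for some $j\ge3$, every factor $1<\kappa<(1-\varepsilon_j)^{-1/2}$ can be achieved, where*

$$\varepsilon_j=\frac2j\left(1+\frac{\sqrt{(2j-2)!/2}}{j!}\right)^{-1}.$$

*For $j=3$ this is every $\kappa<3^{1/4}$.*

For example, at level $0.05$, every alternative at which such a third order test has power $0.80$ is detected by the new test with asymptotic power at least $0.94$.

The mechanism is easiest to see when the mean of the statistic is proportional to $\sum_l\eta_l^3$. This sum is at most $\frac12\sum_l(\eta_l^2+\eta_l^4)$. The unbiased estimators of the two expressions are uncorrelated under the null. A suitable average of them therefore has a smaller variance and at least as large a mean.

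A general kernel can also be bounded by squares after a singular value decomposition, a device familiar from sum of squares proofs (Hopkins et al. (2015)). Two obstacles then arise. The added statistic need not be asymptotically normal, so a smaller variance need not mean more power. Also, the variances can change under the alternative. Lemma A.4 removes the first obstacle. The event $E_n$ removes the second, in the manner of the power enhancement components of Fan et al. (2015).

When the terms of order three or more are negligible, the best factor can be found exactly.

**Theorem 2.** *Assume A1–A3, $\sum_{j\ge3}w_{jn}\to0$ and $\Delta_n\to\Delta\in[0,1)$. Let $\kappa=(1-\Delta)^{-1/2}$, and let $S_n^+$ be $\kappa$ times the statistic obtained from $S_n$ by replacing $f_2$ with $f_2^+$.*

*(a) For some events $E_n$ with $P^n(E_n)\to0$, the test that rejects on $\{S_n^+>z\}\cup E_n$ improves on $u_n$ by the factor $\kappa$.*

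*(b) For each $t>0$ there are priors $\Pi_n$, carried by subsets of $\mathcal Q_n$ on which $d_n(Q)\to t$ uniformly, such that $\bar Q_n=\int Q^n\,\Pi_n(dQ)$ satisfies*

$$\log\frac{d\bar Q_n}{dP^n}=\kappa tS_n^+-\frac{(\kappa t)^2}2+o_P(1).$$

*(c) No larger factor is possible, even along a subsequence. Moreover, for each $t>0$,*

$$\sup_{\psi:\,E_P\psi\le\alpha}\ \ \inf_{Q\in\mathcal Q_n:\,d_n(Q)\ge t}E_Q\psi\ \to\ \Phi(\kappa t-z).$$

The prior in (b) is Gaussian, as in Ermakov (1990). Combining the two theorems gives the characterization.

**Corollary 1.** *Under A1–A3 the following are equivalent:*

*(i) $\Delta_n\to0$;*

*(ii) for some, or equivalently every, $t>0$ there are priors on $\mathcal Q_n$ with $\log(d\bar Q_n/dP^n)=tS_n-t^2/2+o_P(1)$;*

*(iii) along no subsequence can $u_n$ be improved by a factor $\kappa>1$.*

Thus, under A1–A3, no score of finite order greater than two is a central sequence at $P$. This parallels the theorem of Marcinkiewicz (1939) that a cumulant generating function cannot be a polynomial of degree greater than two. It contrasts with normal models of fixed dimension, in which convex acceptance regions give admissible tests whatever their degree (Birnbaum (1955)).

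For estimation, even a positive quadratic term can be improved. Let $\ell$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Put $R_n(T,Q)=E_Q\,\ell((T-\theta_n(Q))/s_n)$.

**Theorem 3.** *Assume A1, A2 and $\limsup w_{1n}<1$. There are estimators $\tilde\theta_n$, depending on $P$, such that for every nonconstant $\ell$ as above,*

$$\limsup_{n\to\infty}\sup_{Q\in\mathcal Q_n}\big[R_n(\tilde\theta_n,Q)-R_n(u_n,Q)\big]\le0,\qquad \limsup_{n\to\infty}\big[R_n(\tilde\theta_n,P)-R_n(u_n,P)\big]<0 .$$

In regular one dimensional problems, a gain at one law must be paid for at nearby laws (Hájek (1972)). Theorem 3 shows that this need not be so beyond asymptotic linearity.

## 3 Applications: higher order and nonparametric test statistics

### 3.1 Statistics from the previous literature

Let $Z\in\mathbb R^p$, where $p\to\infty$ at any rate. Suppose that under $P$ the coordinates are independent, with mean zero, unit variance and uniformly bounded fourth moments. By hypercontractivity (Mossel et al. (2010), section 3), multilinear polynomials of fixed degree in these coordinates satisfy A2(ii) with bounded $\lambda_n$.

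He et al. (2021) test for a zero mean with the kernels $\sum_{l=1}^pz_{1l}\cdots z_{jl}$. Take $\mathcal V_n$ to be the space of linear forms. Then $w_{jn}=1$ and $\|f_j\|_*=(j!\,p)^{-1/2}$. Theorem 1(b) applies to the one-sided test of each order $j\ge3$.

For a kernel that is not a sum over coordinates, consider

$$\phi_n(z_1,z_2,z_3)=\sum_{a,b,c\ \mathrm{distinct}}z_{1a}z_{1b}\,z_{2b}z_{2c}\,z_{3c}z_{3a}.$$

It estimates the trace of the cube of the off-diagonal part of the second moment matrix. Take $\mathcal V_n$ to be the span of the orthonormal functions $z_az_b$, $a<b$. Two sides of a triangle determine the third, so the operator from one argument to the other two has $\binom p2$ equal singular values. Hence $\|f_3\|_*=\binom p2^{-1/2}\|f_3\|\to0$, and the test can be improved by any factor below $3^{1/4}$.

### 3.2 The test for overall significance of a nonparametric regression

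Yao and Martins-Filho (2015) test $E(y|x)=\mu$ with a nonparametric $R^2$ based on a local linear fit. Put $\epsilon=y-\mu$, and let $x$ have density $f_X$ on $G$. In the proof of their Lemma 1, the null limit is determined by a U-statistic with kernel proportional to

$$\phi_n=\epsilon\epsilon'\left\{K\Big(\frac{x-x'}{h_n}\Big)\Big(\frac1{f_X(x)}+\frac1{f_X(x')}\Big)-\frac1{h_n}\int_GK\Big(\frac{x-u}{h_n}\Big)K\Big(\frac{x'-u}{h_n}\Big)\frac{du}{f_X(u)}\right\}. \tag{4}$$

Let $L=2K-K*K$, a function that also governs the generalized likelihood ratio statistic of Fan et al. (2001). Its Fourier transform is $\hat L=\hat K(2-\hat K)$. Let $L^\pm$ be the functions with Fourier transforms $\max(\pm\hat L,0)$.

**Proposition 1.** *Fix a null law $P$ under which $f_X$ is continuous and positive on a compact interval $G$, $E(\epsilon|x)=0$, $\sigma^2(x)=E(\epsilon^2|x)$ is continuous and positive, and $E(\epsilon^4|x)$ is bounded. Let $K$ be a symmetric Lipschitz density with compact support, $h_n\to0$ and $nh_n/\log n\to\infty$. Then the kernel (4) satisfies A1–A3, and*

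$$\Delta_n\to\Delta_K=\int_{\{\hat K<0\}}\hat L^2\Big/\int\hat L^2 .$$

*The best factor of improvement is $(1-\Delta_K)^{-1/2}$. It equals one if and only if $\hat K\ge0$. Together with an event $E_n$ as in Theorem 2, it is attained by adding to (4) the kernel*

$$\epsilon\epsilon'\,L^-\big((x-x')/h_n\big)\big/\sqrt{f_X(x)f_X(x')}.$$

The triangular kernel therefore gives an optimal test. The Epanechnikov and biweight kernels do not, because $\hat K(2\pi)<0$ for both. Cline (1988) found a related Fourier condition for the admissibility of kernel density estimators. Proposition 1 concerns the leading U-statistic (4). We do not analyze the remainder terms of the feasible $R^2$ statistic.

## 4 Summary and conclusion

Under A1–A3, for a simple null and alternatives with bounded density ratio, the H-decomposition decides whether a test can be uniformly improved. The statistics that cannot be improved are exactly those that are asymptotically linear plus positive semidefinite quadratic. When terms of order three or more matter, our improved test is obtained by an existence argument, and we do not claim that its factor is the best possible. We do not treat composite null hypotheses, or bandwidths so small that A2 fails.

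## Appendix

Constants $C$ do not depend on $n$ or on $Q\in\mathcal Q_n$. We call elements of $\mathcal H^{\otimes j}$ *tensors* and their arguments *legs*. To *contract* two tensors over some legs is to multiply them and integrate out those arguments. We use the following fact repeatedly.

> **(A.1)** A contraction of $a$ with $b$ has norm at most $\|a\|\|b\|$. If it uses some but not all legs of $a$, its norm is at most $\|a\|_*\|b\|$.

Symmetrization increases neither $\|\cdot\|$ nor $\|\cdot\|_*$. For $\eta\in\mathcal H$, let $a[\eta^m]$ be the contraction of $m$ legs of $a$ with $\eta$. Let $U(a)$ be the U-statistic with kernel $a$.

A *polynomial* is a finite sum $g(\eta)=\sum_{j\ge1}g_j[\eta^j]$ with symmetric tensors $g_j$. We write

$$\hat g=\sum_jn^{j/2}U(g_j),\qquad (g,g')=\sum_jj!\,\langle g_j,g_j'\rangle,\qquad V(g)=(g,g).$$

A sequence of polynomials is *regular* if its degree and $V(g)$ are bounded and its coefficients satisfy A1 and A2(i). The polynomial $f$ with coefficients $f_j$ is regular, with $V(f)=1$ and $\hat f=S_n$.

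For $Q\in\mathcal Q_n$ put $\eta=\eta_Q=\sqrt n\,(dQ/dP-1)$, so that $\|\eta\|^2\le Bn$. The map $\pi_Qv=v-E_Qv$ has norm at most $\sqrt B$ from $\mathcal H$ to $L^2(Q)$. For a symmetric tensor $a$, the H-decomposition under $Q$ reads

$$n^{j/2}U(a)=a[\eta^j]+\sum_{r=1}^j\binom jr n^{r/2}\,U\big(\pi_Q^{\otimes r}a[\eta^{j-r}]\big). \tag{A.2}$$

The $r$th summand has mean zero and standard deviation at most $C\|a[\eta^{j-r}]\|$. In particular, $E_Q\hat g=g(\eta_Q)$ and $d_n(Q)=f(\eta_Q)$.

If $a\in\mathcal V_n^{\otimes j}$ and $a'$ is either $a$ or $\pi_Q^{\otimes j}a$, then for $1\le m\le j$,

$$\int\|a'(z_1,\dots,z_m,\cdot)\|_{L^2(Q^{j-m})}^4\,dQ^m\le C\lambda_n^m\|a\|^4. \tag{A.3}$$

Indeed, $E_Qv^4$ and $E_Q(\pi_Qv)^4$ are at most $16B\lambda_n\|v\|^4$ on $\mathcal V_n$. The inequality $\|\sum_lv_l^2\|_{L^2}\le\sum_l\|v_l\|_{L^4}^2$ extends these bounds to vector valued functions. We apply them to the $m$ arguments in turn.

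Finally, let $\omega_g(Q)$ be the largest of the numbers

$$\|g_j[\eta_Q^m]\|\quad(1\le m<j),\qquad |E_Q\bar g_j^2-E_P\bar g_j^2|\quad(j\ge1),\qquad |E_Q\bar g_1|.$$

It measures how much $Q$ disturbs the H-decomposition of $\hat g$. Note that $\omega_g(P)=0$.

The first lemma is a central limit theorem of the type proved by de Jong (1990) and Döbler and Peccati (2019). We include a proof for completeness.

**Lemma A.1.** *Let $g$ be regular with $V(g)\to\sigma^2$. If $Q=Q_n\in\mathcal Q_n$ and $\omega_g(Q_n)\to0$, then $\hat g-g(\eta_Q)\xrightarrow{d}N(0,\sigma^2)$ under $Q^n$.*

*Proof.* Put $a_j=\pi_Q^{\otimes j}\bar g_j$, $W_j=n^{j/2}U(a_j)$ and $W=\sum_jW_j$. By (A.2) and A2(i), $\hat g-g(\eta)-W\to0$ in mean square.

For $j\ge2$, the difference $a_j-\bar g_j$ is a sum of terms $\pm n^{-m/2}\bar g_j[\eta^m]$, $m\ge1$, each of norm at most $C\|g_j\|_*$. For $j=1$ it is $-E_Q\bar g_1$. Hence $E_Qa_j^2=\|g_j\|^2+o(1)$ and $EW^2\to\sigma^2$. The operator norms of $a_j$ in $L^2(Q)$ are at most $C\|g_j\|_*$.

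Let $E_i$ integrate out $Z_i$, and put $D_i=I-E_i$, $W'=\sum_jW_j/j$ and $\Gamma=\sum_iD_iW'\,D_iW$. Then $W=\sum_iD_iW'$ and $E\Gamma=EW^2$. Since $E[D_iW'e^{\mathrm iuE_iW}]=0$, Taylor's formula gives

$$\big|E[We^{\mathrm iuW}]-\mathrm iuE[\Gamma e^{\mathrm iuW}]\big|\le Cu^2\Big(\sum_iE(D_iW)^4\Big)^{1/2}.$$

It suffices to show that $Var(\Gamma)\to0$ and $\sum_iE(D_iW)^4\to0$. The characteristic function of $W$ then satisfies $\varphi'(u)=-\sigma^2u\varphi(u)+o(1)$ locally uniformly.

Give each argument the measure $\nu=nQ$ and replace $a_j$ by $n^{-j/2}a_j$. This preserves $L^2$ and operator norms. Both $E\Gamma^2$ and $\sum_iE(D_iW)^4$ are finite sums, with bounded coefficients, of $\nu$-integrals of products of four such kernels $b_1,\dots,b_4$. By degeneracy, each variable occurs in at least two kernels.

The kernels $b_1,b_2$ share $r\ge1$ variables. Suppose that $l$ of these occur in neither $b_3$ nor $b_4$, and integrate them out of $b_1b_2$ to obtain $F_{12}$. Define $F_{34}$ in the same way. The integral equals $\langle F_{12},F_{34}\rangle$. If $l<r$, then by (A.3),

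$$\|F_{12}\|^2\le\int\|b_1(y,\cdot)\|^2\|b_2(y,\cdot)\|^2\,d\nu^{r-l}(y)\le C(\lambda_n/n)^{r-l}\to0 .$$

If $l=r$ and one of $b_1,b_2$ has a further variable, then $\|F_{12}\|\to0$ by (A.1). In all cases $\|F_{34}\|\le C$.

In the remaining terms, $b_1,b_2$ have identical variables, so do $b_3,b_4$, and the two sets are disjoint. These terms do not occur in $\sum_iE(D_iW)^4$. They contribute $(E\Gamma)^2+O(1/n)$ to $E\Gamma^2$. $\square$

The next lemma shows that alternatives for which Lemma A.1 fails can be detected at no asymptotic cost in size.

**Lemma A.2.** *Let $\omega$ be the maximum of $\omega_g$ over finitely many regular polynomials, and let $0\le\gamma_n\to0$. There are numbers $\gamma_n\le\gamma_n'\to0$ and events $E_n$ such that, uniformly in $Q\in\mathcal Q_n$,*

$$Q^n(E_n)\to0\ \text{ on }\{\omega\le\gamma_n\},\qquad Q^n(E_n)\to1\ \text{ on }\{\omega>\gamma_n'\}.$$

*Proof.* Choose $\tau_0\to0$ such that $\tau_0^2$ is at least $\gamma_n^2$, $\lambda_n/n$ and every $\|g_j\|_*$, $j\ge2$. Put $\tau_m=\tau_{m-1}^{1/2}$.

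By (A.3) and the variance bound in Theorem 1 of Yao and Martins-Filho (2015), the statistics $U(\bar g_j^2)$ and $U(\bar g_1)$ have standard deviations at most $C\tau_0$ under every $Q\in\mathcal Q_n$. Include in $E_n$ the events that one of them differs from its $P$-mean by more than $\tau_1/2$.

Next fix $a=g_j$. For $1\le m<j$, let $b_m$ be the symmetrized contraction of $a$ with itself over $j-m$ legs, and put $T_m=n^mU(b_m)$. With $y_m=\|a[\eta^m]\|$ we have $E_QT_m=y_m^2$.

For $r\ge1$, the tensor $b_m[\eta^{2m-r}]$ is an average of contractions of $a[\eta^s]$ with $a[\eta^{s'}]$ over $j-m$ legs, where $s,s'\le m$ and $s+s'<2m$. Put $y_0=\tau_0$. By (A.1), each such contraction has norm at most $Cy_sy_{s'}$. Therefore (A.2) gives

$$sd_Q(T_m)\le C\max_{s<m}y_s\,\max_{s\le m}y_s .$$

Include in $E_n$ all the events $\{T_m>\tau_m^2/2\}$. Let $\gamma_n'=\max(\gamma_n,\tau_{k'})$, where $k'$ is the largest degree involved.

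If $\omega(Q)\le\gamma_n$, the mean and standard deviation of $T_m$ are $O(\tau_0^2)=o(\tau_m^2)$. The other statistics deviate from their $P$-means by $O(\tau_0)$ in mean square. So $Q^n(E_n)\to0$.

If $\omega(Q)>\gamma_n'$, there are two possibilities. The mean of some $U(\bar g_j^2)$ or $U(\bar g_1)$ may have moved by more than $\tau_1$. Otherwise, for some $a$ there is a first $m\ge1$ with $y_m>\tau_m$, and then $sd_Q(T_m)\le C\tau_{m-1}y_m\le C\tau_my_m^2$. In both cases Chebyshev's inequality gives $Q^n(E_n)\to1$ uniformly. $\square$

**Lemma A.3.** *Let $g$ be regular and nonnegative on $\mathcal H$, with $V(f+g)\to\kappa^{-2}$ for some $\kappa\in[1,\infty)$. For some $E_n$ with $P^n(E_n)\to0$, the test that rejects on $\{\kappa(S_n+\hat g)>z\}\cup E_n$ improves on $u_n$ by the factor $\kappa$.*

*Proof.* Put $F=\kappa(f+g)$ and apply Lemma A.2 to $f$ and $F$ with $\gamma_n=0$. The size tends to $\alpha$ by Lemma A.1. On $\{\omega>\gamma_n'\}$ the power tends to one uniformly.

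On $\{\omega\le\gamma_n'\}$, Lemma A.1 applies to every sequence. Hence, uniformly on this set,

$$\beta_n(Q)=\Phi(d_n(Q)-z)+o(1),\qquad Q^n(\hat F>z)=\Phi(F(\eta_Q)-z)+o(1).$$

Since $F(\eta_Q)\ge\kappa d_n(Q)$, (2) follows. So does (3), because the function of $\beta_n(Q)$ on its right side is uniformly continuous on $[0,1]$. $\square$

It remains to construct $g$. Suppose that $b\in\mathcal V_n^{\otimes j}$ has the singular value decomposition $b=\sum_m\sigma_mu_m\otimes v_m$ between its first leg and the others. Put

$$A=\sum_m\sigma_mu_m\otimes u_m,\qquad M=\sum_m\sigma_mv_m\otimes v_m .$$

Then $\|A\|=\|M\|=\|b\|$, and for every $c>0$,

$$c^2A[\eta^2]-2b[\eta^j]+c^{-2}M[\eta^{2j-2}]=\sum_m\sigma_m\big(c\,u_m[\eta]-c^{-1}v_m[\eta^{j-1}]\big)^2\ge0. \tag{A.4}$$

We need $\|M\|_*\to0$, and this does not follow from $\|b\|_*\to0$. For example, $b=p^{-1}\sum_{r,s\le p}e_{rs}\otimes e_r'\otimes e_s''$, built from orthonormal vectors, has $\|b\|_*=p^{-1/2}$ and $\|M\|_*=1$. Here the first leg is the only link between the other two, like a cut vertex in a graph.

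Every connected graph with at least two vertices has two vertices that are not cut vertices. The next lemma is the analogue for tensors. Separating a tensor into products and a part with small operator norms is an idea used by De and Servedio (2014). Step 4 uses the purification argument of Uhlmann (1976).

**Lemma A.4.** *Fix a free ultrafilter on $\mathbb N$ and take all limits along it. Let $j\ge3$, and let $a\in\mathcal V_n^{\otimes j}$ be a bounded sequence of symmetric tensors with $\lim\|a\|_*=0$. There is a bounded sequence $b\in\mathcal V_n^{\otimes j}$ such that*

$$\lim\langle a,b\rangle=\lim\|b\|^2\ge\frac2j\lim\|a\|^2,\qquad \lim\|b\|_*=\lim\|A\|_*=\lim\|M\|_*=0 .$$

*Proof.* Let $S$ be a set of at least two legs, each carrying a sequence of finite dimensional Euclidean spaces. Consider bounded sequences of tensors with legs $S$, with the limiting inner product, and identify sequences at distance zero. The result is a Hilbert space $\mathcal T(S)$, the ultraproduct. We single out two kinds of elements.

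- A *product* is $\gamma\otimes\gamma'$, where the factors are bounded and occupy complementary nonempty sets of legs.
- A tensor is *split at $i$*, with *sides* $I$ and $J$, if it equals $O(\gamma\otimes\gamma')$. Here $I,J$ are nonempty and partition $S\setminus\{i\}$. The bounded factor $\gamma$ has legs $I\cup\{i'\}$, and the bounded factor $\gamma'$ has legs $J\cup\{i''\}$. The legs $i',i''$ are new and have arbitrary finite dimensions, and $O$ is a bounded sequence of operators from the pair $(i',i'')$ to the leg $i$.

Let $\mathcal P(S)$ be the orthogonal complement of all products. It consists exactly of the elements with $\lim\|\cdot\|_*=0$. Let $\mathcal N_i(S)$ be the subspace of $\mathcal P(S)$ orthogonal to all tensors split at $i$, and let $N_i$ be the orthogonal projection on it.

*Step 1. Let $O(\gamma\otimes\gamma')$ be split at $i$, and let $l\in I$. If $\gamma\in\mathcal N_l(I\cup\{i'\})$ and $\gamma'\in\mathcal P(J\cup\{i''\})$, then $O(\gamma\otimes\gamma')\in\mathcal N_l(S)$.*

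Let $\delta$ be a product or a tensor split at $l$. We must show that $\langle\gamma\otimes\gamma',O^*\delta\rangle=0$. If $\delta$ is a product, let $X$ be the set of legs of the factor not containing $i$. If $\delta$ is split, let $X$ be the side not containing $i$. Call the corresponding factor $\delta_X$. The operator $O^*$ acts only on the other factor, and we call the result $\delta'$.

Suppose that $X\cap J=\emptyset$. Contracting $O^*\delta$ with $\gamma'$ then affects only $\delta'$, which keeps the leg $i'$. What remains is a product or a tensor split at $l$, with legs $I\cup\{i'\}$. It is orthogonal to $\gamma$.

Suppose that $X\cap J\ne\emptyset$. If $\delta$ is split, move its operator onto leg $l$ of $\gamma$ by taking the adjoint. The inner product is now a complete contraction of four bounded tensors $\gamma,\gamma',\delta_X,\delta'$. The tensors $\gamma'$ and $\delta_X$ share the legs $X\cap J$, which are some but not all of the legs of $\gamma'$. By (A.1), their contraction has limiting norm zero. The contraction of $\gamma$ with $\delta'$ is bounded. The inner product of these two contractions is therefore zero.

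*Step 2. The projections $N_i$ commute.*

Take any $\beta=O(\gamma\otimes\gamma')$ split at $i$, and any $l\ne i$. Name the sides so that $l\in I$. Let $\gamma_0$ and $\gamma_0'$ be the projections of $\gamma$ and $\gamma'$ on $\mathcal N_l(I\cup\{i'\})$ and $\mathcal P(J\cup\{i''\})$. Then

$$\beta=O(\gamma_0\otimes\gamma_0')+O\big((\gamma-\gamma_0)\otimes\gamma'\big)+O\big(\gamma_0\otimes(\gamma'-\gamma_0')\big). \tag{A.5}$$

The first term is in $\mathcal N_l(S)$ by Step 1.

If either factor inside $O(\cdot\otimes\cdot)$ is a product, so is the result. If the first factor is split at $l$, so is the result, and it keeps the side that does not contain $i'$. By continuity, the last two terms of (A.5) lie in the closed span of the products and of tensors split at $l$ with one side contained in $I\setminus\{l\}$.

It follows that $N_l\beta=O(\gamma_0\otimes\gamma_0')$, which is again split at $i$. Also, $N_l$ annihilates products. So $N_l$ leaves $\mathcal N_i(S)^\perp$ invariant, and hence commutes with $N_i$.

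*Step 3. On $\mathcal P(S)$, the operator $\sum_iN_i$ is at least twice the identity.*

By (A.5) and induction on $|I|$, a split tensor with side $I$ lies in the closed span of the products and the spaces $\mathcal N_l(S)$, $l\in I$.

Fix $r\in S$ and choose $i\ne r$. Every tensor split at $i$ has a side that does not contain $r$. So $\mathcal T(S)=\mathcal N_i(S)\oplus\mathcal N_i(S)^\perp$ is the closed span of the products and the spaces $\mathcal N_l(S)$, $l\ne r$. These spaces lie in $\mathcal P(S)$, so their closed span is $\mathcal P(S)$.

Now decompose $\mathcal P(S)$ into joint eigenspaces of the $N_l$. On a nonzero eigenspace, for every $r$ there is an $l\ne r$ with $N_l=1$. Hence at least two of the projections equal one there, which proves Step 3.

Take $S=\{1,\dots,j\}$. Since $a$ is symmetric, the norms $\|N_ia\|$ are equal. So any representative $b$ of $N_1a$ satisfies the first assertion of the lemma. It also satisfies $\lim\|b\|_*=0$, and $\|A\|_*=\max_m\sigma_m\le\|b\|_*$.

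*Step 4. $\lim\|M\|_*=0$.*

Regard $M$ as a positive semidefinite operator on $\mathcal V_n^{\otimes(j-1)}$. Let $X\otimes Y$ be a product of unit tensors on its $2j-2$ legs, also regarded as an operator. If one factor has all the row legs and the other all the column legs, then $|\langle M,X\otimes Y\rangle|\le\max_m\sigma_m$, which has limit zero.

Otherwise, after transposing if necessary, $X$ and $Y$ have nonempty sets $I$ and $J$ of row legs. Put $X'=(XX^*)^{1/2}$ and $Y'=(YY^*)^{1/2}$. These have unit Hilbert–Schmidt norm. The polar decomposition and the Cauchy–Schwarz inequality give

$$\langle M,X\otimes Y\rangle^2\le\langle M,X'\otimes Y'\rangle\,\big\langle M,(X^*X)^{1/2}\otimes(Y^*Y)^{1/2}\big\rangle\le\|M\|\,\langle M,X'\otimes Y'\rangle .$$

Treat the column legs of $X'$ as one new leg and those of $Y'$ as another. Let $O$ be the partial isometry that sends $v_m$ to $u_m$. Then $\langle M,X'\otimes Y'\rangle=\langle b,O(X'\otimes Y')\rangle$. This has limit zero, because $O(X'\otimes Y')$ is split at leg 1. $\square$

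**The proof of Theorem 1:** We first work along a free ultrafilter. We construct a polynomial $g\ge0$ of degree at most $2k-2$, with coefficients in the tensor powers of $\mathcal V_n$, such that

$$\lim\max_{j\ge2}\|g_j\|_*=0,\qquad \lim V(f+g)\le1-\varepsilon,\qquad \varepsilon=\varepsilon(k,\Delta)>0. \tag{A.6}$$

Taking the negative part of an operator is a contraction in the Hilbert–Schmidt norm. So by A2(i) we may replace $f_j$ by $\bar f_j$ in this construction. Put $t_j=\lim\|f_j\|\le1$, with $t_j=0$ for $j>k$.

If $\lim2\|f_2^-\|^2\ge\Delta/k$, take $g(\eta)=f_2^-[\eta^2]$. Then $\lim V(f+g)\le1-\Delta/k$.

Otherwise $j!\,t_j^2\ge\Delta/k$ for some $j\ge3$. As long as $(2j-2)!\,t_{2j-2}>t_j^2$, replace $j$ by $2j-2$. After at most $k$ steps we reach an index $3\le j\le k$ such that

$$(2j-2)!\,t_{2j-2}\le t_j^2,$$

and $t_j$ is bounded below by a positive function of $k$ and $\Delta$.

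Apply Lemma A.4 to $a=f_j$, and let $g^0$ be the polynomial (A.4). Its three terms have the distinct degrees $2<j<2j-2$. With $\varrho=\lim\|b\|\ge\sqrt{2/j}\,t_j$,

$$\lim(f,g^0)\le-2\,j!\,\varrho^2+\big(2c^2t_2+(2j-2)!\,c^{-2}t_{2j-2}\big)\varrho,$$

$$\lim V(g^0)\le\big(2c^4+4\,j!+(2j-2)!\,c^{-4}\big)\varrho^2 .$$

Take $c^2=t_j$. Since $j!\,\varrho\ge4t_j$, the first limit is at most $-5t_j\varrho$. The second is at most $C\varrho^2/t_j^2$, where $C$ depends only on $k$. A positive multiple $g$ of $g^0$ therefore gives

$$\lim V(f+g)=1-\frac{\lim(f,g^0)^2}{\lim V(g^0)}\le1-\frac{25\,t_j^4}{C}.$$

This proves (A.6).

In case (b), $t_2=t_{2j-2}=0$ and $j!\,\varrho^2\ge2/j$. Taking $c^8=(2j-2)!/2$ instead, the reduction in $V$ is at least

$$\frac{4(j!)^2\varrho^2}{4\,j!+2\sqrt{2(2j-2)!}}\ge\varepsilon_j .$$

So (A.6) holds with $\varepsilon=\varepsilon_j$.

We now return to ordinary limits. Fix $\kappa$ with $1-\varepsilon<\kappa^{-2}<1$, and let $\gamma>0$. For all large $n$ there is a nonnegative polynomial $g$ of the above type with $\max_j\|g_j\|_*\le\gamma$ and $V(f+g)\le\kappa^{-2}$. Otherwise an ultrafilter containing the exceptional set of $n$ would contradict (A.6).

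Let $\gamma$ tend to zero slowly with $n$, and multiply $g$ by a number in $(0,1]$ so that $V(f+g)=\kappa^{-2}$. Then $V(g)\le4$ and $g$ is regular. Lemma A.3 completes the proof, with $v_n=\hat g$. $\square$

**The proof of Theorem 2:** The polynomial $g(\eta)=f_2^-[\eta^2]$ is nonnegative and regular, and $V(f+g)\to1-\Delta$. Lemma A.3 gives (a). Put $F=\kappa(f+g)$, so that $\hat F=S_n^+$, $V(F)\to1$ and $(f,F)\to1/\kappa$.

For (b), put $s=\kappa t$. Let $X$ be a Gaussian element of $\mathcal V_n$ with mean $m_0=s\bar F_1$ and covariance $\Sigma=2s\bar F_2$, which is positive semidefinite. The norms $\|m_0\|$ and $\|\Sigma\|$ are bounded. By the formula for Gaussian moments, $\|EX^{\otimes r}\|$ is bounded for each $r$.

For a symmetric tensor $a$ with $j$ legs, $E\|a[X^m]\|^2$ is the inner product of $EX^{\otimes2m}$ with a contraction of $a$ with itself. By (A.1), it is at most $C\|a\|_*\|a\|$ for $1\le m<j$, and at most $C\|a\|^2$ for $m=j$.

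It follows that $f_j[X^m]$ and $F_j[X^m]$ tend to zero in probability for $1\le m<j$, and also for $m=j\ge3$. Since $\|\Sigma\|_*\to0$, the linear and quadratic parts of $f(X)$ and $F(X)$ have variances tending to zero. Computing their means gives

$$f(X)=s(f,F)+o_p(1)=t+o_p(1),\qquad F(X)=s+o_p(1).$$

We turn $X$ into a density. Put $\xi=X/\sqrt n$. By A3, uniformly over the sample space, the value of $\xi$ at a point is normal with mean $O((\log n)^{-1/2})$ and variance $o(1/\log n)$. Put $\tilde\xi=\xi1\{|\xi|\le e_n\}$, where $e_n\to0$. If $e_n$ tends to zero slowly enough, then $E\|\tilde\xi-\xi\|^2=O(n^{-r})$ for every $r$.

Define $Q$ by $dQ/dP=1+\tilde\xi-E_P\tilde\xi$. This density is within $2e_n$ of one, and $\|\eta_Q-X\|=O_p(n^{-r})$ for every $r$. The limits above therefore hold with $\eta_Q$ in place of $X$. Hence there is an event, of probability tending to one, on which $\|\eta_Q-X\|\le1/n$ and, uniformly,

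$$\omega_F(Q)\to0,\qquad F(\eta_Q)\to s,\qquad d_n(Q)\to t .$$

Let $\Pi_n$ be the law of $Q$ given this event, and put $\Lambda_n=d\bar Q_n/dP^n$. By Lemma A.1, $S_n^+$ converges in law to $N(0,1)$ under $P^n$ and to $N(s,1)$ under $\bar Q_n$.

With primes denoting independent copies,

$$E_P\Lambda_n^2=E_{\Pi_n\otimes\Pi_n}\big(1+\langle\eta,\eta'\rangle/n\big)^n\le(1+o(1))\,Ee^{\langle X,X'\rangle}.$$

A Gaussian calculation in the eigenbasis of $\Sigma$ gives

$$Ee^{\langle X,X'\rangle}=\det(I-\Sigma^2)^{-1/2}\exp\langle m_0,(I-\Sigma)^{-1}m_0\rangle\to e^{s^2},$$

because $\|\Sigma\|_*\to0$ and $\|m_0\|^2+\|\Sigma\|^2/2\to s^2$. Let $N$ be standard normal. For every bounded continuous function $\chi$, expanding the square now gives

$$\limsup E_P\big(\Lambda_n-\chi(S_n^+)\big)^2\le E\big(e^{sN-s^2/2}-\chi(N)\big)^2 .$$

Taking $\chi$ to be truncations of $y\mapsto e^{sy-s^2/2}$ proves (b).

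By (b) and the Neyman–Pearson lemma, a test of asymptotic level at most $\alpha$ has power at most $\Phi(\kappa t-z)+o(1)$ against $\bar Q_n$. This rules out (2) with a larger factor. Applying the same bound at $t'>t$ and letting $t'\downarrow t$ gives the upper bound in (c). The lower bound follows from (a), after multiplying $\psi_n$ by $\min(1,\alpha/E_P\psi_n)$. $\square$

**The proof of Corollary 1:** If $\Delta_n\to0$, then $S_n^+-S_n=o_P(1)$. Theorem 2 gives (ii) for every $t$, and also (iii).

If $\Delta_n\not\to0$, Theorem 1 applies along a subsequence, so (iii) fails. Suppose that (ii) held for some $t$. By Le Cam's lemmas, $\bar Q_n$ is contiguous to $P^n$, and $S_n\xrightarrow{d}N(t,1)$ under $\bar Q_n$. Contiguity gives $\bar Q_n(E_n)\to0$. By Lemma A.2, $\Pi_n(\omega>\gamma_n')\to0$.

Lemma A.1 then shows that the law of $d_n(Q)$ under $\Pi_n$, convolved with $N(0,1)$, tends to $N(t,1)$. Taking characteristic functions gives $d_n(Q)\to t$ in probability. By (2), the test of Theorem 1 has power at least $\Phi(\kappa t-z)-o(1)$ against $\bar Q_n$. This contradicts the Neyman–Pearson bound $\Phi(t-z)+o(1)$. $\square$

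**The proof of Theorem 3:** The values of $\Delta_n$ for $f$ and $-f$ add up to at least $1-w_{1n}$. For each $n$, choose the sign with the larger value and apply the construction in Theorem 1. After normalization we obtain a regular $g\ge0$ with $V(g)=1$, such that $c_n=(f,g)$ is bounded away from zero.

Apply Lemma A.2 repeatedly to $f$, $g$ and $f+g$, starting from $\gamma_n^{(0)}=0$. This gives numbers $\gamma_n^{(0)}\le\gamma_n^{(1)}\le\cdots$ and events $E_n^{(l)}$ that separate $\{\omega\le\gamma_n^{(l-1)}\}$ from $\{\omega>\gamma_n^{(l)}\}$. Let $m_n\to\infty$ so slowly that $\gamma_n^{(m_n)}$ and the total error probability of the first $m_n$ events tend to zero. Let $\chi_n$ be the fraction of these events that do not occur, and define

$$\tilde\theta_n=u_n+s_n\,c_n\,\chi_n\max(-\hat g,0).$$

Consider any sequence $Q=Q_n\in\mathcal Q_n$, passing to subsequences as needed. If $\omega(Q)>\gamma_n^{(m_n)}$, then $\tilde\theta_n=u_n$ with probability tending to one, and the difference of risks tends to zero.

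Otherwise $\omega(Q)\to0$. At most one $l$ satisfies $\gamma_n^{(l-1)}<\omega(Q)\le\gamma_n^{(l)}$. So we may assume that $\chi_n$ converges in probability to a constant $\chi\in[0,1]$. We may also assume that $c_n\to c\ne0$ and $g(\eta_Q)\to a\in[0,\infty]$.

By polarization, Lemma A.1 applies to every linear combination of $f$ and $g$. The standardized errors of $u_n$ and $\tilde\theta_n$ therefore converge in law to

$$W+cN\qquad\text{and}\qquad W+c\big(N+\chi\max(-N-a,0)\big),$$

where $N\sim N(0,1)$ and $W\sim N(0,1-c^2)$ are independent.

We have $|N+\chi\max(-N-a,0)|\le|N|$. By Anderson's lemma, $E\ell(W+y)$ is a nondecreasing function of $|y|$. This proves the first inequality.

At $P$ we have $a=0$ and $\chi=1$. The limiting reduction in risk is then $\frac12[E\ell(N)-E\ell(\sqrt{1-c^2}\,N)]>0$. $\square$

**The proof of Proposition 1:** Write $h=h_n$. The expression in braces in (4) is bounded and vanishes unless $|x-x'|\le Ch$. By uniform continuity of $f_X$, it equals

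$$L\big((x-x')/h\big)\big/\sqrt{f_X(x)f_X(x')}+o(1)$$

uniformly, outside a set of area $O(h^2)$ near two corners of $G^2$.

The map $v\mapsto\epsilon v(x)/(\sigma(x)\sqrt{f_X(x)})$ embeds $L^2(G,dx)$ isometrically in $\mathcal H$. For even $R\in L^2(\mathbb R)$ put

$$R_h(x,x')=h^{-1/2}\sigma(x)\sigma(x')R\big((x-x')/h\big).$$

Under this embedding, $h^{-1/2}\phi_n=L_h+o(1)$ in $L^2$. Dominated convergence gives

$$\langle R_h,R_h'\rangle\to\int_G\sigma^4\int RR'. \tag{A.7}$$

The operator norm of $L_h$ is at most $Ch^{1/2}\|\hat L\|_\infty$, while $\|L_h\|$ has a positive limit. The kernel (4) is degenerate, so A1 follows.

Let $m_n\to\infty$ with $m_n^3\log n=O(nh)$. Put

$$e=\epsilon1\{|\epsilon|\le m_n\}-E(\epsilon1\{|\epsilon|\le m_n\}\mid x),$$

so that $E((e-\epsilon)^2|x)\to0$ uniformly. Divide $G$ into equal intervals with length of order $h/m_n$. Let $\mathcal V_n$ consist of the products of $e$ with step functions on these intervals. Then $\|v\|_\infty^2\le Cm_n^3h^{-1}\|v\|^2$, which gives A3 and A2(ii).

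Since $L$ is Lipschitz with compact support, replacing $\epsilon$ by $e$ and the braces in (4) by a step function changes $\phi_n$ by $o(h^{1/2})$ in $L^2$. This gives A2(i).

The operators $(L^+)_h$ and $(L^-)_h$ are positive semidefinite, and their difference is $L_h$. Put $D=(L^+)_h-(L_h)^+=(L^-)_h-(L_h)^-$. Inner products of positive semidefinite operators are nonnegative, so

$$\|D\|^2=\big\langle(L^+)_h-(L_h)^+,\ (L^-)_h-(L_h)^-\big\rangle\le\big\langle(L^+)_h,(L^-)_h\big\rangle\to0,$$

by (A.7) and $\int L^+L^-=0$. Hence $\Delta_n\to\int(L^-)^2/\int L^2$.

As $|\hat K|\le1$, the functions $\hat L$ and $\hat K$ have the same sign. By Plancherel's theorem the limit is $\Delta_K$. It is below one because $\hat L(0)=1$, and it is zero exactly when $\hat K\ge0$.

Theorem 2 gives the best factor. The added kernel is positive semidefinite and, after normalization, within $o(1)$ of $f_2^-$. Lemma A.3 shows that it attains this factor. $\square$
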